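\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mavg}{M_{\mathrm{avg}}}
\newcommand{\Mhead}{M_{\mathrm{head}}}
\newcommand{\Mfull}{M_{\mathrm{full}}}
\newcommand{\FD}{\mathrm{FD}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\clip}{\mathrm{clip}}
\allowdisplaybreaks

\title{Linear Speedup for Local Heads in Personalized Decentralized Learning,
and Its Exact Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In personalized decentralized learning, $N$ workers train one shared
representation and $N$ local heads. The known $O(1/\sqrt{NK})$ rate after $K$
rounds weights the head gradient by $1/\sqrt N$, so it gives the heads no
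speedup. We remove this weight, along with the bounded heterogeneity assumption.
We then consider the stronger measure in which the head gradients of different
workers cannot cancel. For strongly convex heads on which the gradient depends
with H\"older order $p$, we obtain the rate $O(1/\sqrt{NK}+K^{-p/(p+1)})$, plus a
network term, from stochastic gradients alone. This is a linear speedup for every
$p>1$, and its transient time approaches the optimal one as $p$ grows. Finally,
we determine the best rate that any number of workers can reach. It is
$\Theta(K^{-2/a_p})$ with $a_p=1+\frac2p+\frac1{2p-1}$ for
$1\le p<(3+\sqrt5)/2$, and $1/K$ up to a logarithm for larger $p$.
\end{abstract}

\section{Introduction}

Decentralized learning replaces the parameter server by communication between
neighboring workers. Its central guarantee is \emph{linear speedup}: with $N$
workers, the squared gradient norm decays as $1/\sqrt{NK}$ in the number of
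rounds $K$ \citep{lian}. When the workers hold different data, one model may
serve none of them well. A common remedy is to share a representation $\phi$ and
give each worker its own head $\theta_i$ \citep{collins,pillutla}.

\citet{xiong} brought this model to the decentralized setting with the algorithm
\texttt{DePRL}. Their Theorem~1 and Corollary~1 bound the time average of
\begin{equation}\label{eq:old}
\Big\|\frac1N\sum_i\nabla_\phi F_i\Big\|^2
+\frac{\alpha\tau}{\beta}\Big\|\frac1N\sum_i\nabla_\theta F_i\Big\|^2
+\text{consensus error}
\end{equation}
by $O(1/\sqrt{NK})$. Here $F_i$ is the loss of worker $i$, $\alpha$ and $\beta$
are learning rates, and $\tau$ is the number of head steps per round. The result
assumes bounded heterogeneity and needs $K$ exponentially large in $N$. More
importantly, the learning rates used there give $\alpha\tau/\beta=1/\sqrt N$, so
the head term is only shown to be $O(1/\sqrt K)$. No other choice of rates makes
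that theorem give better than order $1/\sqrt{\tau K}$ for this term. The term can
also vanish through cancellation while no head is stationary. Analyses that rule
out cancellation have a leading term that does not improve with $N$
\citep{pillutla,chen}. This leads to our questions.

\emph{Can linear speedup hold when the heads count as much as the
representation? If so, how far can additional workers reduce the error?}

Our contributions are as follows.

$\bullet$ \textbf{Unit Weight.} We prove the rate $O(1/\sqrt{NK})$ for
\eqref{eq:old} with weight one, under the assumptions of \citet{xiong} with
bounded heterogeneity removed (Theorem~\ref{thm:avg}). This improves the head
term by a factor $\sqrt N$. The transient time is at most $O(N^3)$ on every
graph, and its dependence on the spectral gap is optimal up to logarithms.

$\bullet$ \textbf{Speedup without Cancellation.} For strongly convex heads of any
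H\"older order $p>1$, we prove linear speedup with the head term replaced by
$\frac1N\sum_i\|\nabla_\theta F_i\|^2$ (Theorem~\ref{thm:full}). Apart from the
network term, the transient time is $N^{(p+1)/(p-1)}$. We need no Hessian oracle,
no reuse of samples, and only two moments of the noise.

$\bullet$ \textbf{The Exact Limit of Speedup.} No randomized algorithm beats
$K^{-2/a_p}$, whatever the number of workers (Theorem~\ref{thm:lower}).
Sufficiently many workers attain this rate until it reaches $(\log K)/K$
(Theorem~\ref{thm:floor}). For $p=1$ there is no speedup at all. For $p=2$ the
limit is $K^{-6/7}$.

\section{System Model and Problem Formulation}

\textbf{Notation.} We use Euclidean norms and the operator norms they induce. For
vectors $y=(y_i)_{i=1}^N$, let $\bar y$ be their mean and let
$\|y\|_N^2=\frac1N\sum_i\|y_i\|^2$. For a random vector,
$\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$. The map $\clip_b$ is the projection onto the
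centered ball of radius $b$. We write $\Pi=\frac1N\mathbf 1\mathbf 1^\top$.

\textbf{Personalization via Common Representation.} The workers minimize
\[
f(\phi,\theta)=\frac1N\sum_{i=1}^NF_i(\phi,\theta_i),\qquad
\phi\in\R^{d_\phi},\quad\theta_i\in\R^{d_\theta}.
\]
They start from a common $\phi^0$ and heads $\theta_i^0$ with
$f(\phi^0,\theta^0)-\inf f\le\Delta$. We set
$\varsigma_0^2=\frac1N\sum_i\|\nabla F_i(\phi^0,\theta_i^0)\|^2$.

\textbf{Rounds and Consensus.} In one round, each worker makes at most one
stochastic gradient query and one exchange with its neighbors through a consensus
matrix $P$. A round of \texttt{DePRL} thus counts as $\tau+1$ of our rounds. Let
\begin{equation}\label{eq:lambda}
\lambda=\big[7NK\big(1+\varsigma_0^2/(L\Delta)\big)\big]^{-1},
\end{equation}
where $L$ is the smoothness constant. Let $\chi\ge1$ be the least integer for
which some polynomial $Q$ of degree at most $\chi$ has $Q(1)=1$ and
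$\|Q(P)-\Pi\|\le\lambda$. The matrix $W=Q(P)$ can be applied in $\chi$ rounds.

If $\gamma=1-\|P-\Pi\|>0$, powers of $P$ give
$\chi=O(\gamma^{-1}\log(1/\lambda))$. For symmetric $P$, Chebyshev polynomials
give $\chi=O(\gamma^{-1/2}\log(1/\lambda))$. Under Assumption~\ref{a:P} below we
always have $\chi\le N$, because $1$ is a simple eigenvalue of $P$ with spectral
projection $\Pi$. For exact averaging, $P=\Pi$ and $\chi=1$.

\section{The \texttt{DePRL-O} and \texttt{DePRL-D} Algorithms}

Both algorithms modify \texttt{DePRL} and run in stages. In stage $t$, worker $i$
computes gradient estimates for a shared variable $w$ and a private variable $u$,
and updates
\begin{equation}\label{eq:stage}
w_i^{t+1}=\sum_jW_{ij}\,(w_j^t-\beta g_{w,j}^t),\qquad
u_i^{t+1}=u_i^t-\frac{\beta}{\sqrt N}\,g_{u,i}^t .
\end{equation}
The workers stop at a common index drawn uniformly from $\{0,\dots,T-1\}$. The
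number of stages $T$ and the sample budget $m$ are set in the proofs.

\textbf{Common Offset (\texttt{DePRL-O}).} We write each head as
$\theta_i=\psi_i+u_i$ and share $w=(\phi,\psi)$, starting from $\psi=0$. Worker
$i$ averages $m$ queries at $(\phi_i,\theta_i)$. It uses the whole average as
$g_{w,i}$ and its head block as $g_{u,i}$, with $\beta=1/(4L)$. The offset adds
one vector of the size of a head to each message.

\textbf{Debiased Representation Update (\texttt{DePRL-D}).} Now suppose that
$F_i$ is $\mu$-strongly convex in $\theta$, with minimizer $\theta_i^*(\phi)$. Put
\[
\kappa=L/\mu,\qquad \Phi_i(\phi)=F_i(\phi,\theta_i^*(\phi)),\qquad
\Phi=\frac1N\sum_i\Phi_i .
\]
Let $\sigma^2$ bound the variance of a query. Measuring parameters in units of
$\sigma/L$ and losses in units of $\sigma^2/L$, we may take $L=\sigma=1$.

We run \eqref{eq:stage} with $w=\phi$, no variable $u$, and $\beta=1/(4\kappa)$.
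The four steps below produce the estimate of $\nabla\Phi_i(\phi_i^t)$. They use a
smoothness order $p\ge1$, the degree $k=\lceil p\rceil-1$, and a constant $c\ge1$
and an integer $q\ge1$ that depend only on $p$. Write
$\Psi(\theta)=\nabla F_i(\phi_i^t,\theta)$, with blocks $[\Psi]_\phi$ and
$[\Psi]_\theta$. Each occurrence of $\hat\Psi_b(\theta)$ is an average of $b$
fresh queries. Let $s=m^{-1/2}$ and $r=4c\kappa s$.

\emph{(a) Pilot head.} From the stored head, make $2q+1$ independent runs of $m$
SGD steps, with step sizes $t_0/(t_0+l)$ for $l=0,\dots,m-1$, where
$t_0=(2p+1)\kappa$. Around each endpoint, take the smallest ball that contains
$q+1$ endpoints. The pilot $x$ is the endpoint with the smallest ball. It becomes
the stored head.

\emph{(b) Finite differences.} Fix $c_0,\dots,c_k$ such that
$y'(0)=\sum_nc_ny(n)$ for all polynomials $y$ of degree at most $k$. For
$1\le j\le k$, a radius $r'$ and a batch size $b$, define
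\[
\FD_j(y_1,\dots,y_j;r',b)=\frac{\prod_l\|y_l\|}{j!\,r'^j}
\sum_{n\in\{0,\dots,k\}^j}c_{n_1}\cdots c_{n_j}\,
\hat\Psi_b\Big(x+r'\sum_ln_l\frac{y_l}{\|y_l\|}\Big).
\]
The value is zero if some $y_l$ is zero.

\emph{(c) Inverse Hessian.} Given $z_0$, let $n=\lceil m^{1/4}\rceil$ and
\[
z_l=z_{l-1}-\big[\FD_1(z_{l-1};\,lr,\lceil m/l^2\rceil)\big]_\theta
\quad(1\le l\le n),\qquad \Inv(z_0)=\sum_{l=0}^{n-1}z_l .
\]

\emph{(d) Newton steps in the mean.} Let $h_0=0$. With
$h_l^{(1)},\dots,h_l^{(k)}$ independent copies of $h_l$ given $x$, define
\begin{equation}\label{eq:newton}
U_l=\hat\Psi_m(x)+\sum_{j=1}^k\FD_j\big(h_l^{(1)},\dots,h_l^{(j)};r,m\big),
\qquad h_{l+1}=h_l^{(1)}-\Inv([U_l]_\theta).
\end{equation}
With $g_0=[\hat\Psi_m(x)]_\phi$, the estimate is
$g=g_0+\clip_{m^{p/2}}([U_k]_\phi-g_0)$.

These steps take at most $C_pm$ queries, for a constant $C_p$. After the last
stage, each worker fits its head by one SGD run as in (a), of length
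$\lfloor K/2\rfloor$. No head is ever communicated.

\begin{remark}
Several ingredients are borrowed. Pairing minibatches with repeated consensus
follows \citet{lu} and \citet{yuan}. Bounding heterogeneity by its initial value
and the distance traveled follows \citet{chen}. The selection rule in (a) is from
\citet{ny}; see also \citet{hsu}. Step (c) is a stochastic Neumann series
\citep{ghadimi}. Step (d) adapts Taylor bias correction with independent samples
\citep{jiao,kolt} to a function and a root that are both accessible only through
noisy evaluations.
\end{remark}

\section{Convergence Analysis}

\subsection{$\epsilon$-Approximation Solution}

An algorithm outputs $(\phi_i,\theta_i)_{i=1}^N$. With all gradients of $F_i$
taken at $(\bar\phi,\theta_i)$, define
$\Mhead=\frac1N\sum_i\|\nabla_\theta F_i\|^2$ and
\begin{align*}
\Mavg&=\Big\|\frac1N\sum_i\nabla_\phi F_i\Big\|^2
+\Big\|\frac1N\sum_i\nabla_\theta F_i\Big\|^2+L^2\|\phi-\bar\phi\|_N^2,\\
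\Mfull&=\Big\|\frac1N\sum_i\nabla_\phi F_i\Big\|^2+\Mhead
+L^2\|\phi-\bar\phi\|_N^2 .
\end{align*}
The output is an $\epsilon$-approximation solution for a measure if the measure
has expectation at most $\epsilon$. The measure $\Mavg$ is \eqref{eq:old} with
weight one, with both gradients evaluated at the same point, and with a factor
$L^2$ that matches units. We have $\Mavg\le\Mfull$, and $\Mfull$ vanishes exactly
when the workers agree on $\phi$ and are at a stationary point of $f$.

\subsection{Assumptions}

\begin{assumption}[Consensus Matrix]\label{a:P}
$P$ is doubly stochastic and irreducible.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:L}
Each $\nabla F_i$ is $L$-Lipschitz in $(\phi,\theta)$.
\end{assumption}

\begin{assumption}[Gradient Estimator]\label{a:noise}
A query of worker $i$ returns an unbiased estimate of $\nabla F_i$ with variance
at most $\sigma^2$. Different queries use independent randomness.
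\end{assumption}

Up to factors of two in $L$ and $\sigma^2$, these are Assumptions 1--4 of
\citet{xiong} on a connected graph. We do not use their Assumption~5, which
bounds heterogeneity. For $\Mfull$ we add two conditions on the heads.

\begin{assumption}[Strongly Convex Heads]\label{a:sc}
Each $F_i(\phi,\cdot)$ is $\mu$-strongly convex.
\end{assumption}

\begin{assumption}[Heads of Order $p$]\label{a:p}
For all $i,\phi,\theta$, there is a polynomial map $\mathcal P$ of degree less
than $p$ with $\|\nabla F_i(\phi,\theta+h)-\mathcal P(h)\|\le\rho\|h\|^p$ for
all $h$.
\end{assumption}

For $p=1$ we take $\rho=L$, and Assumption~\ref{a:p} follows from
Assumption~\ref{a:L}. For $p=2$ it holds if the derivative of $\nabla F_i$ in
$\theta$ is Lipschitz in $\theta$. The motivating case is a regularized linear
head with a smooth convex loss. Neither assumption asks for convexity in $\phi$.

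\subsection{Convergence Rates and Their Limits}

\begin{theorem}\label{thm:avg}
Under Assumptions~\ref{a:P}--\ref{a:noise}, for every $K\ge1$, \texttt{DePRL-O}
uses at most $K$ rounds and satisfies, with an absolute constant $C$,
\[
\E\Big[\Mavg+\frac{\Mhead}{\sqrt N}\Big]
\le C\Big(\sigma\sqrt{\frac{L\Delta}{NK}}+\frac{\chi L\Delta}{K}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:full}
Under Assumptions~\ref{a:P}--\ref{a:p} with $p\ge1$, for every $K\ge2$,
\texttt{DePRL-D} uses at most $K$ rounds and satisfies
\[
\E[\Mfull]\le C\sigma\sqrt{\frac{L\Delta}{NK}}
+C'\Big[\sigma^2\Big(\frac{L\Delta}{\sigma^2K}\Big)^{\frac p{p+1}}
+\frac{\sigma^2+\chi L\Delta}{K}\Big].
\]
Here $C$ depends only on $p$ and $\kappa$, and $C'$ depends only on $p$,
$\kappa$ and $\rho\sigma^{p-1}/L^p$.
\end{theorem}

In the rest of this section, asymptotic notation treats
$L,\mu,\sigma,\rho,p,\Delta$ as constants.

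\begin{corollary}\label{cor:speed}
\texttt{DePRL-O} has $\E[\Mavg]=O(1/\sqrt{NK})$ once $K\ge N\chi^2$. For $p>1$,
\texttt{DePRL-D} has $\E[\Mfull]=O(1/\sqrt{NK})$ once
$K\ge\max\{N^{(p+1)/(p-1)},N\chi^2\}$.
\end{corollary}

The leading terms are optimal. For large $n$, every randomized method with $n$
stochastic gradients has expected squared gradient norm
$\Omega(\sigma\sqrt{L\Delta/n})$ on some $L$-smooth function $f_0$ with initial
gap $\Delta$ \citep{arjevani}. Apply this with $n=NK$ and
$F_i=f_0(\phi)+\frac\mu2\|\theta\|^2$. For symmetric $P$, the network term
matches, up to a logarithm, the bound $\Omega(1/(K\sqrt\gamma))$ that holds for
zero-respecting algorithms on worst-case graphs \citep{lu,yuan}.

Theorem~\ref{thm:full} also contains a term that depends on neither $N$ nor the
network. Such a term is necessary. Define
\[
a_p=1+\frac2p+\frac1{2p-1}.
\]

\begin{theorem}\label{thm:lower}
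Fix $p\ge1$ and $L,\sigma,\rho,\Delta>0$, and let $\mu=L/4$. There are
$c_*,K_0>0$ such that the following holds for all $N\ge1$ and $K\ge K_0$. For
every randomized $K$-round algorithm, even with unrestricted communication, some
instance satisfying Assumptions~\ref{a:L}--\ref{a:p} has
\[
\E[\Mfull]\ge c_*\sigma^2\Big(\frac{L\Delta}{\sigma^2K}\Big)^{2/a_p}.
\]
The initial heads of this instance are optimal for $\phi^0$, and its
heterogeneity $\sup\|\nabla_\phi F_i-\nabla_\phi f\|$ tends to zero as $K$ grows.
For $p=1$, the bound is $c_*\sigma\sqrt{L\Delta/K}$ with $c_*$ absolute, and
$d_\theta=\lceil32\ln(4NK)\rceil$.
\end{theorem}

The case $p=1$ shows that the weight $1/\sqrt N$ on $\Mhead$ in
Theorem~\ref{thm:avg} has the best possible order. It also shows that all five
assumptions of \citet{xiong} allow no speedup for $\Mfull$, even with strongly
convex heads of logarithmic dimension. The next theorem shows that the exponent
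is sharp.

\begin{theorem}\label{thm:floor}
Let Assumptions~\ref{a:L}--\ref{a:p} hold, let $P=\Pi$, and let
$\|\nabla_\theta F_i(\phi^0,\theta_i^0)\|\le G$ for all $i$, with $G$ a positive
constant. For all large $K$ there is an $N_0(K)$ such that, for $N\ge N_0(K)$, a
$K$-round algorithm achieves
\[
\E[\Mfull]=O\Big(K^{-2/a_p}+\frac{\log K}K\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:floor}
Let $\mathcal R(N,K)$ be the minimax value of $\E[\Mfull]$ over the instances of
Theorem~\ref{thm:floor}, in all dimensions, with $\mu\le L/4$. Then
\[
\inf_N\mathcal R(N,K)=\Theta(K^{-2/a_p})\qquad\text{for }1\le p<\tfrac{3+\sqrt5}2 .
\]
For larger $p$, the infimum lies between $\Omega(1/K)$ and $O((\log K)/K)$.
\end{corollary}

\begin{remark}\label{rem:gap}
Our bounds match when $K$ is large compared with $N$, and when $N$ is large
compared with $K$. For $p>1$ we do not determine the rate in between. In
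particular, our proof gives no polynomial bound on $N_0(K)$.
Theorem~\ref{thm:lower} forces a transient time of $\Omega(N^{a_p/(4-a_p)})$.
This exponent equals $\frac{p^2+2p-1}{(p-1)(3p-1)}$, which is within a factor of
three of the exponent in Corollary~\ref{cor:speed}.
\end{remark}

\subsection{Intuitions and Proof Sketch}

1) \textbf{\emph{The averaged head gradient is a shared gradient.}} It is the
derivative of $f$ under a common shift of all heads. The offset $\psi$ can
therefore move with the large learning rate of the representation.

2) \textbf{\emph{Averaging does not remove bias.}} A head fitted with $m$ samples
has error $m^{-1/2}$. This error can bias the representation gradients of all
workers in the same direction. Recursion \eqref{eq:newton} reduces the bias to
$m^{-p/2}$ and keeps the variance at $1/m$. The total error is then
$m/K+1/(mN)+m^{-p}$.

3) \textbf{\emph{Three scales determine $a_p$.}} To see a gradient of size
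$\varepsilon$, each worker must know its optimal head to within
$\delta=\varepsilon^{1/p}$, which costs $\delta^{-2}$ of its own samples. The
optimal head can be extrapolated to this accuracy while $\phi$ moves a distance
$\ell=\delta^{p/(2p-1)}$. The representation may have to travel a distance
$1/\varepsilon$. This gives $1/(\varepsilon\ell\delta^2)=\varepsilon^{-a_p}$
rounds. The upper bound carries out the extrapolation. The lower bound hides a
new private target for each head after every distance $\ell$.

Complete proofs are in the appendix.

\section{Conclusions}

Linear speedup does not require a small weight on the averaged head gradient.
When cancellation between strongly convex heads is excluded, linear speedup is
possible exactly for smoothness orders $p>1$, and the exponent $a_p$ determines
how much additional workers can help. The exact transient time for finite $p>1$
and the best dependence on $\kappa$ remain open.

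\appendix

\section{Related Work}

\textbf{Partial Personalization.} \citet{pillutla} analyzed nonconvex losses with
shared and personal parameters on a server, and \citet{shi} treated a
decentralized version. The sharpest bound we know for the gradient terms of
$\Mfull$ is due to \citet{chen}. With $K$ samples per worker and block variances
$\sigma_\phi^2,\sigma_\theta^2$, its leading term is
$\sqrt{L\Delta(\sigma_\phi^2/N+\sigma_\theta^2)/K}$. The head noise is not
divided by $N$. \citet{mish} fit the head before each shared step, as we do, in a
setting where one representation is optimal for all workers.

\textbf{Bilevel Optimization.} Minimizing $\Phi$ is a bilevel problem whose two
levels have the same objective. For private lower levels, \citet{niu} obtain the
rate $O(1/\sqrt K)$. For a shared lower level, \citet{zhu} obtain linear speedup
with a transient time cubic in $N$. Both use second-order oracles. The
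first-order complexity on one machine is studied by \citet{gu} and \citet{pan}.

\textbf{Bias Reduction.} \citet{zhang} used a Lipschitz Hessian to show that
averaging local estimators reduces their error. In statistics, the heads would be
called incidental parameters. Their bias is treated by higher-order orthogonality
\citep{mackey,bonhomme}, which is close in spirit to \eqref{eq:newton}.

\section{Proof of Theorem~\ref{thm:avg}}

The following lemma serves both algorithms. Let $f_i(w,u_i)$ have
$L_1$-Lipschitz gradients, and let their average $f$ have initial gap at most
$\Delta$. Put $\varsigma^2=\frac1N\sum_i\|\nabla_wf_i(w^0,u_i^0)\|^2$. For the
iterates \eqref{eq:stage} started at a common $w^0$, define
\begin{align*}
A_t&=\E\|\nabla_wf(\bar w^t,u^t)\|^2,&
B_t&=\E\|(\nabla_uf_i(\bar w^t,u_i^t))_i\|_N^2,\\
X_t&=\E\|w^t-\bar w^t\|_N^2,&
S_t&=\E\|\bar w^{t+1}-\bar w^t\|^2+\E\|u^{t+1}-u^t\|_N^2 .
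\end{align*}
Let $A,B,S$ be the sums over $t<T$, and let $X$ be the sum over $t\le T$.

\begin{lemma}\label{lem:outer}
Let $\beta=1/(2L_1)$ and $16\lambda^2NT^2(1+\varsigma^2/(L_1\Delta))\le1$.
Suppose that, given the past, the estimates of different workers are independent,
$g_{u,i}^t$ is unbiased for $\nabla_uf_i(w_i^t,u_i^t)$ with variance at most $v$,
and $e_i^t=g_{w,i}^t-\nabla_wf_i(w_i^t,u_i^t)$ satisfies
\[
\E_t\|e_i^t\|^2\le v+z_i^t,\qquad\|\E_te_i^t\|^2\le z_i^t .
\]
Here $\E_t$ is conditional expectation, and $z_i^t$ is integrable and determined
by the past. Put $Z_t=\frac1N\sum_i\E z_i^t$ and $Z=\sum_{t<T}Z_t$. Then
\[
A+B/\sqrt N+L_1^2(S+X)\le5L_1\Delta+3Tv/N+4Z .
\]
\end{lemma}

\begin{proof}
All second moments are finite by induction. Let $\alpha=\beta/\sqrt N$. Since $W$
preserves means, $\bar w^{t+1}=\bar w^t-\beta\bar g_w^t$. Separating means and
variances gives
\[
S_t=\beta^2\E\|\E_t\bar g_w^t\|^2+\alpha^2\E\|\E_tg_u^t\|_N^2+V_t,
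\qquad V_t\le\beta^2(2v/N+Z_t).
\]
The mean squared distance from $\E_t\bar g_w^t$ to $\nabla_wf(\bar w^t,u^t)$ is
at most $2L_1^2X_t+2Z_t$. The corresponding distance for the private block is at
most $L_1^2X_t$. Write $f^t=\E f(\bar w^t,u^t)$. Smoothness, the identity
$-2\langle a,b\rangle=\|a-b\|^2-\|a\|^2-\|b\|^2$ and $\alpha\le\beta$ yield
\[
f^{t+1}-f^t\le-\frac\beta2A_t-\frac\alpha2B_t-\frac{S_t-V_t}{2\beta}
+\frac{L_1}2S_t+\frac32\beta L_1^2X_t+\beta Z_t .
\]
Summing and multiplying by $2/\beta$, we get
\begin{equation}\label{eq:descent}
A+B/\sqrt N+2L_1^2S\le4L_1\Delta+2Tv/N+3Z+3L_1^2X .
\end{equation}
Next, $X_0=0$ and $X_{t+1}\le2\lambda^2X_t+2\lambda^2\beta^2\E\|g_w^t\|_N^2$.
Compare $g_{w,i}^t$ in turn with the gradients at $(w_i^t,u_i^t)$, at
$(\bar w^t,u_i^t)$ and at the initial point. This gives
\[
\E\|g_w^t\|_N^2\le4\big(v+Z_t+L_1^2X_t+L_1^2TS+\varsigma^2\big).
\]
Hence $(1-4\lambda^2)L_1^2X\le2\lambda^2(Tv+Z+L_1^2T^2S+T\varsigma^2)$. The
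condition on $\lambda$ now gives $4L_1^2X\le Tv/N+Z+L_1^2S+L_1\Delta$. Add this
to \eqref{eq:descent}.
\end{proof}

To prove Theorem~\ref{thm:avg}, take $f_i((\phi,\psi),u)=F_i(\phi,\psi+u)$.
Lemma~\ref{lem:outer} applies with $L_1=2L$, $\varsigma=\varsigma_0$,
$v=\sigma^2/m$ and $Z=0$. The two blocks of $\nabla_wf$ are the two averaged
gradients in $\Mavg$. Replacing $\bar\psi$ by $\psi_i$ changes $\nabla F_i$ by at
most $L\|\psi_i-\bar\psi\|$. Thus
\[
\E\big[\Mavg+\Mhead/\sqrt N\big]\le C\big(L\Delta/T+\sigma^2/(mN)\big).
\]
Choose $m=\max\{\chi,\lceil\sigma\sqrt{K/(NL\Delta)}\rceil\}$ and
$T=\lceil K/(2m)\rceil$. At most $T-1$ stages are run, each of at most $2m$
rounds, and $1/T\le2m/K$. This gives the theorem. \qed

\section{Proof of Theorem~\ref{thm:full}}

From now on $L=\sigma=1$, so $\mu=1/\kappa$. In this section, $C$ denotes
constants that depend only on $p$ and $\kappa$. The constants $C'$, $m_0$ and
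those in $O(\cdot)$ may also depend on $\rho$. We assume $m\ge m_0$.

Strong convexity makes $\theta_i^*$ $\kappa$-Lipschitz. Therefore
$\nabla\Phi_i(\phi)=\nabla_\phi F_i(\phi,\theta_i^*(\phi))$ is
$2\kappa$-Lipschitz. We first fix a worker and $\phi$, and write $\theta^*$ for
the optimal head. Let $D$ be its distance from the head at which step (a) starts.

\begin{lemma}\label{lem:pilot}
Let $v_m=m^{-1}+m^{-2p-1}D^2$. For every $m\ge1$, each SGD run in step (a) has
mean squared error at most $Cv_m$, and $\E\|x-\theta^*\|^{2q}\le Cv_m^q$.
\end{lemma}

\begin{proof}
A gradient step of size $\eta\le1$ contracts distances by the factor $1-\eta\mu$.
With $b=2p+1$, the mean squared errors therefore satisfy
\[
d_{l+1}\le\Big(1-\frac b{l+t_0}\Big)d_l+\frac{t_0^2}{(l+t_0)^2}.
\]
By Bernoulli's inequality,
$(l+t_0)^bd_{l+1}\le(l+t_0-1)^bd_l+t_0^2(l+t_0)^{b-2}$. Summing gives
$d_m\le Cv_m$.

Suppose that $q+1$ endpoints lie within $y$ of $\theta^*$. Then the selected ball
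has radius at most $2y$ and contains one of them, so $\|x-\theta^*\|\le3y$. By
independence, $\Pr(\|x-\theta^*\|>3y)\le2^{2q+1}(d_m/y^2)^{q+1}$. Integrate this
tail bound.
\end{proof}

Condition on $x$. Write the polynomial of Assumption~\ref{a:p} at $x$ as
$\mathcal P(h)=\sum_{j=0}^k\mathcal A_j[h,\dots,h]$, with $\mathcal A_j$
symmetric and multilinear. If $p>1$, then $H=[\mathcal A_1]_\theta$ is the head
Hessian at $x$, so $\mu I\preceq H\preceq I$.

\begin{lemma}\label{lem:fd}
Let $p>1$. For a suitable $c=c(p)$, the variable
$Y=\FD_j(y_1,\dots,y_j;r',b)$ with fixed inputs satisfies
\begin{equation}\label{eq:fd}
\|\E Y-\mathcal A_j[y_1,\dots,y_j]\|\le c\rho r'^{\,p-j}y,\quad
\|\E Y\|\le cr'^{\,1-j}y,\quad
\|Y-\E Y\|_{L^2}\le\frac{c\,y}{\sqrt b\,r'^j},
\end{equation}
where $y=\prod_l\|y_l\|$. In particular $\|\mathcal A_j\|=O(1)$ for $j\ge1$.
For fixed $z_0$,
\begin{equation}\label{eq:inv}
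\|\Inv(z_0)\|_{L^2}\le2\kappa\|z_0\|,\qquad
\|\E\,\Inv(z_0)-H^{-1}z_0\|=O(s^{p-1})\|z_0\| .
\end{equation}
\end{lemma}

\begin{proof}
Replace $\hat\Psi_b(x+\cdot)$ by $\mathcal P$ in the definition of $\FD_j$. The
sum then computes the mixed derivative $\partial_{n_1}\cdots\partial_{n_j}$ at
zero exactly, so the result is $\mathcal A_j[y_1,\dots,y_j]$.
Assumption~\ref{a:p} gives the first bound. The second holds because
$\sum_nc_n=0$ and $\Psi$ is $1$-Lipschitz. The third follows from
Assumption~\ref{a:noise}. Taking $r'=1$ bounds $\|\mathcal A_j\|$.

In step (c), $z_l$ equals $(I-H)z_{l-1}$ plus a conditional bias and a centered
noise. The bias has norm at most $c\rho(lr)^{p-1}\|z_{l-1}\|$. Since $nr\to0$ as
$m$ grows, this is at most $\frac\mu4\|z_{l-1}\|$ for $m\ge m_0$. The noise has
conditional $L^2$ norm at most $(cs/r)\|z_{l-1}\|=\frac\mu4\|z_{l-1}\|$. Hence
$\|z_l\|_{L^2}\le(1-\mu/2)^l\|z_0\|$, which proves the first part of
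\eqref{eq:inv}. If $b_l$ is the expected bias in step $l$, summing the recursion
gives
\begin{equation}\label{eq:tele}
H\,\E\,\Inv(z_0)=\E z_0-\E z_n+\sum_{l=1}^nb_l .
\end{equation}
The second part follows because $(1-\mu/2)^n=O(s^{p-1})$ and
$\sum_ll^{p-1}(1-\mu/2)^{l-1}\le C$.
\end{proof}

\begin{lemma}\label{lem:est}
Let $\hat\theta=x+h_k$. If $D\le m^p$, then $g-\nabla\Phi_i(\phi)$ and
$\hat\theta-\theta^*$ have $L^2$ norm at most $Cs$ and mean $O(s^p)$. If $D>m^p$,
then $\|g-\nabla\Phi_i(\phi)\|_{L^2}\le Cs^pD$.
\end{lemma}

\begin{proof}
If $D>m^p$, clipping bounds the error by $s+C\sqrt{v_m}+m^{p/2}\le Cs^pD$.

Now let $D\le m^p$ and condition on $x$. Put $h^*=\theta^*-x$ and
$\omega=1+\|h^*\|/s$. We write $C_\omega$ and $O_\omega$ for $C$ and $O$
multiplied by a power of $\omega$ whose exponent depends only on $p$.

\emph{Second moments.} We claim that for $l\le k$,
\begin{equation}\label{eq:second}
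\|h_l\|_{L^2}+\|U_l-\Psi(\theta^*)\|_{L^2}\le C_\omega s .
\end{equation}
Suppose that $\|h_l\|_{L^2}\le C_\omega s$, as holds for $l=0$. By \eqref{eq:fd}
and the independence of the copies, the $j$th finite difference in $U_l$ has
$L^2$ norm at most $2cr^{1-j}\|h_l\|_{L^2}^j\le C_\omega s$. Also
$\|\hat\Psi_m(x)-\Psi(\theta^*)\|_{L^2}\le\omega s$. This proves the bound on
$U_l$. Since $[\Psi(\theta^*)]_\theta=0$, \eqref{eq:inv} then bounds $h_{l+1}$.

\emph{Means.} Let $\bar h_l=\E h_l$. Multilinearity and independence give
$\E\mathcal A_j[h_l^{(1)},\dots,h_l^{(j)}]=\mathcal A_j[\bar h_l,\dots,\bar h_l]$.
By \eqref{eq:fd}, \eqref{eq:inv} and \eqref{eq:second},
\begin{equation}\label{eq:means}
\bar h_l=O_\omega(s),\quad \E U_l=\mathcal P(\bar h_l)+O_\omega(s^p),\quad
\bar h_{l+1}=\bar h_l-H^{-1}[\mathcal P(\bar h_l)]_\theta+O_\omega(s^p).
\end{equation}
Assumption~\ref{a:p} gives $[\mathcal P(h^*)]_\theta=O_\omega(s^p)$. Subtract this
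inside the last relation. The constant and linear terms cancel, leaving
\begin{align*}
\bar h_{l+1}-h^*&=-H^{-1}\sum_{j=2}^k
\big[\mathcal A_j[\bar h_l,\dots,\bar h_l]-\mathcal A_j[h^*,\dots,h^*]\big]_\theta
+O_\omega(s^p)\\
&=O_\omega\big(s\|\bar h_l-h^*\|+s^p\big).
\end{align*}
Since $k+1\ge p$, we obtain $\bar h_k-h^*=O_\omega(s^p)$. Therefore
$\E U_k=\Psi(x+\bar h_k)+O_\omega(s^p)=\Psi(\theta^*)+O_\omega(s^p)$.

\emph{Clipping and the pilot.} The variable $Y=[U_k]_\phi-g_0$ has $L^2$ norm at
most $C_\omega s$. Clipping does not increase this norm, and it changes the mean
by at most $m^{-p/2}\E\|Y\|^2=O_\omega(s^p)$. Finally, fix $q$ at least as large
as every exponent of $\omega$ above. These exponents do not depend on $q$.
Lemma~\ref{lem:pilot} gives $\E\omega^{2q}\le C$, so averaging over $x$ completes
the proof.
\end{proof}

We now prove the theorem. Let $D_i^t$ be the distance from the stored head of
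worker $i$ to $\theta_i^*(\phi_i^t)$ at the start of stage $t$. Strong convexity
gives $\|D^0\|_N^2\le2\kappa\Delta$. Apply Lemma~\ref{lem:outer} with
$f_i=\Phi_i$ and $L_1=2\kappa$. Here $\varsigma^2\le2\varsigma_0^2+4\kappa\Delta$,
so \eqref{eq:lambda} meets the condition on $\lambda$. By Lemma~\ref{lem:est}, we
may take $v=C/m$ and $z_i^t=C'm^{-p}(1+(D_i^t)^2)$.

For $m\ge m_0$, Lemma~\ref{lem:pilot} gives
\[
\E\|D^{t+1}\|_N^2\le1+\tfrac12\E\|D^t\|_N^2+2\kappa^2\E\|\phi^{t+1}-\phi^t\|_N^2 .
\]
In particular, the $z_i^t$ are integrable by induction. The last expectation sums
to at most $S+4X$, so
\[
\mathcal D:=\sum_{t<T}\E\|D^t\|_N^2\le4\kappa\Delta+2T+4L_1^2(S+X).
\]
We have $Z=C'm^{-p}(T+\mathcal D)$. Enlarge $m_0$ so that $32C'm^{-p}\le1$. Then
the multiple of $S+X$ in $4Z$ can be absorbed on the left of
Lemma~\ref{lem:outer}. We get
\[
\frac{A+S+X}T\le C\Big(\frac\Delta T+\frac1{mN}+C'm^{-p}\Big),\qquad
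\frac{\mathcal D}T\le C\Big(1+\frac\Delta T\Big).
\]
By Lemma~\ref{lem:pilot}, the final heads have mean squared distance at most
$C(1+\mathcal D/T)/K$ from $\theta_i^*(\phi_i)$. Moreover,
\[
\Mfull\le2\|\nabla\Phi(\bar\phi)\|^2+3\|\theta-\theta^*(\bar\phi)\|_N^2
+\|\phi-\bar\phi\|_N^2 .
\]
Since $\theta_i^*$ is $\kappa$-Lipschitz, it follows that
$\E[\Mfull]\le C(\Delta/T+1/(mN)+1/K+C'm^{-p})$. Choose
\[
m=\Big\lceil\max\Big\{\sqrt{K/(N\Delta)},\ (K/\Delta)^{1/(p+1)},\ \chi,\ m_0\Big\}\Big\rceil,
\qquad T=\Big\lceil\frac K{2(C_p+1)m}\Big\rceil .
\]
The stages use fewer than $K/2$ rounds. Substituting and restoring units proves
the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We use a randomly rotated chain with a soft projection, following \citet{carmon},
and smooth indicators of progress in the manner of \citet{arjevani}. We add a
lock to each link of the chain, which a worker can open only by finding a private
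key with its head. Here $C$ denotes constants that depend only on $p$, and
$d=d_\theta$.

\textbf{Parameters.} Let $B=B(p,\rho)\ge1$ be large. Let $\delta\in(0,1)$, to be
chosen at the end, and let $C_1$ be the constant in the variance bound below. Set
\begin{gather*}
\varepsilon=\delta^p/B,\qquad \ell=B\delta^{p/(2p-1)},\qquad r=B\delta^{1/(2p-1)},\\
T=\Big\lfloor\frac\Delta{4\varepsilon\ell}\Big\rfloor,\qquad
n=\Big\lfloor\frac1{C_1\delta^2}\Big\rfloor,\qquad
d=\big\lceil\max\{32\ln(4NK),\,r^2/\ell^2\}\big\rceil .
\end{gather*}
Then $\delta\le\ell\le r$. Each of $\varepsilon/\delta$, $\varepsilon/\delta^p$,
$\delta r/\ell^2$ and $\delta r^{1-p}/\ell$ is at most $1/B$.

\textbf{The chain.} Fix smooth nondecreasing functions $\Gamma$ and $\Lambda$,
each constant near $\pm\infty$. We require $\Gamma=0$ on $(-\infty,\frac12]$,
$\Gamma=1$ on $[1,\infty)$, $0\le\Lambda\le4$, and $\Lambda(t)=2+t$ on $[-1,1]$.
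Put $\bar\Gamma=1-\Gamma$. In any dimension, let
$\pi(y)=y\,\bar\Gamma(\|y\|^2/18)$. This map is the identity for $\|y\|\le3$, and
its value and derivatives have bounds that do not depend on the dimension. For
$x\in\R^T$, with $x_0=1$, define
\[
\mathcal H(x)=\sum_{j=1}^T\Big[\int_0^{-x_j}\Gamma(t)\,dt-\Gamma(x_{j-1})\Lambda(x_j)\Big].
\]
We have $\mathcal H(0)\le0$, $\mathcal H\ge-4T$, $\|\nabla^2\mathcal H\|\le C$, and
$\|\nabla\mathcal H\|\le C_0\sqrt T$ for an absolute constant $C_0\ge1$. Let
$R=32C_0\sqrt T$, and let $V$ have orthonormal columns
$v_1,\dots,v_T\in\R^{d_\phi}$. Set
\[
\nu=\sqrt{1+\frac{\|\phi\|^2}{\ell^2R^2}},\qquad
x=x(\phi)=\frac{V^\top\phi}{\ell\nu},\qquad
\Phi(\phi)=\varepsilon\ell\,\mathcal H(x)+\frac{\varepsilon\|\phi\|^2}{16\ell}.
\]
Then $\|x\|\le R$. The first two derivatives of $x(\phi)$ are bounded by $1/\ell$
and $C/(R\ell^2)$, so $\|\nabla^2\Phi\|\le C\varepsilon/\ell$.

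\textbf{The losses.} Worker $i$ has keys $u_{ij}\in\{\pm d^{-1/2}\}^d$ for
$j\le T$. Let
\[
\alpha_j(x)=\Gamma(2x_j)\bar\Gamma\Big(\sum_{l>j}\Gamma(2x_l)\Big),\quad
\beta_j(x)=\Gamma(x_j)\bar\Gamma\Big(\sum_{l>j}\Gamma(4x_l)\Big),\quad
c_i(x)=\sum_j\alpha_j(x)u_{ij}.
\]
The initial point is zero, and the losses are
\begin{equation}\label{eq:hard}
\begin{split}
F_i(\phi,\theta)=\Phi(\phi)
&+\tfrac14\Big[\|\theta\|^2-2\delta r\langle\pi(\theta/r),c_i(x)\rangle
+\delta^2\|c_i(x)\|^2\Big]\\
&+\varepsilon\delta\sum_{j<T}\beta_j(x)\,\pi(\ell x_{j+1}/\delta)\,
\Gamma\big(4\|\theta/\delta-u_{ij}\|^2\big).
\end{split}
\end{equation}
We call the second term the \emph{coupling} and the terms of the last sum the
\emph{locks}.

\textbf{The oracle.} The keys are unit vectors. Hence the coupling depends on
$u_{ij}$ only through the additive term $\langle u_{ij},E_{ij}\rangle$, where
\[
E_{ij}(\phi,\theta)=\tfrac12\alpha_j(x)
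\Big(\delta^2\sum_{l\ne j}\alpha_l(x)u_{il}-\delta r\,\pi(\theta/r)\Big).
\]
At a query point, let $J$ be the largest index with $x_J>\frac14$. The oracle
returns $\nabla F_i+\nabla\langle\zeta,E_{iJ}\rangle$ with a fresh
$\zeta\sim\mathcal N(0,\frac{16n}dI)$. If there is no such index, it returns
$\nabla F_i$.

\begin{lemma}\label{lem:valid}
For large $B$ and $C_1$, the instance satisfies
Assumptions~\ref{a:L}--\ref{a:p} with $\mu=\frac14$ and has initial gap at most
$\Delta$. For every $i$, $\theta_i^*=\delta c_i(x)$ and $\Phi_i=\Phi$. Also
$\|\nabla_\phi F_i-\nabla\Phi\|\le C\ell$ everywhere.
\end{lemma}

\begin{proof}
\emph{The weights.} We first show that $\sum_j\gamma_j\alpha_j$ has value at most
$2$ in absolute value, and gradient and Hessian at most $C$, whenever
$|\gamma_j|\le1$. Write $y_j=\Gamma(2x_j)$ and $Y_j=\sum_{l>j}y_l$. Only indices
with $Y_j<1$ contribute. They form a terminal interval, on which $\sum y_j\le2$. A
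nonnegative function with bounded second derivative satisfies $(y_j')^2\le Cy_j$.
So $\sum(y_j')^2\le C$ and $\|\nabla Y_j\|\le C$ on this interval, which bounds the
gradient. The Hessian is the sum of a bounded diagonal matrix, cross terms of
Frobenius norm at most $C(\sum(y_j')^2)^{1/2}$, and a term of norm at most
$C\sum y_j$.

Taking $\gamma_j=\langle u_{ij},z\rangle$ for unit vectors $z$ shows that
$\|c_i\|\le2$ and that $c_i$ has bounded first and second derivatives in $x$. The
same argument bounds the derivatives of each $\beta_j$. On the support of
$\beta_j$ we have $x_j\ge\frac12$ and $x_l\le\frac14$ for all $l>j$. Hence these
supports are disjoint, and $c_i=u_{ij}$ on the $j$th one.

\emph{Smoothness and convexity.} By the chain rule and $\delta\le\ell\le r$, the
Hessian of $F_i-\frac14\|\theta\|^2$ has norm at most
\[
C\Big(\frac\varepsilon\ell+\frac{\delta r}{\ell^2}+\frac\delta\ell+\frac\delta r
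+\frac{\delta^2}{\ell^2}+\frac\varepsilon\delta\Big)\le\frac CB\le\frac14 .
\]
This gives Assumptions~\ref{a:L} and~\ref{a:sc}.

\emph{Order $p$.} Let $p>1$. As a function of $\theta$, $\nabla F_i$ is an affine
map plus two terms. Their derivatives of order $j\le k+1$ are bounded by
$C(\delta r/\ell)r^{-j}$ for the coupling and by $C\varepsilon\delta^{-j}$ for the
locks. If a function has derivatives of orders $j=k,k+1$ bounded by $Mb^{-j}$, its
Taylor remainder of degree $k$ is at most
\[
CM\min\{(\|h\|/b)^k,(\|h\|/b)^{k+1}\}\le CM(\|h\|/b)^p .
\]
So Assumption~\ref{a:p} holds with constant
$C(\delta r^{1-p}/\ell+\varepsilon\delta^{-p})\le C/B\le\rho$. For all $p\ge1$, the
chain rule also gives
$\|\nabla_\phi F_i-\nabla\Phi\|\le C(\delta r/\ell+\varepsilon)\le C\ell$.

\emph{Optimal heads.} For $\theta$ near $\delta c_i$, the coupling equals
$\frac14\|\theta-\delta c_i\|^2$ and all locks vanish. By strong convexity,
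$\delta c_i$ is the minimizer and the minimum is $\Phi$. Since $c_i(0)=0$, the
initial heads are optimal and the gap is at most $4\varepsilon\ell T\le\Delta$.

\emph{Noise.} The oracle is unbiased. We have $\E\|\zeta\|^2=16n$ and
$\E\langle\zeta,\pi(\theta/r)\rangle^2\le Cn/d$. The variance is therefore at most
\[
Cn\Big(\delta^2+\frac{\delta^4}{\ell^2}+\frac{\delta^2r^2}{\ell^2d}\Big)
\le C_1n\delta^2\le1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:large}
If $x_T<1$, then $\|\nabla\Phi(\phi)\|\ge\varepsilon/2$.
\end{lemma}

\begin{proof}
If $\|\phi\|\ge\ell R/2$, then $\|\nabla\Phi\|/\varepsilon\ge R/16-C_0\sqrt T\ge1$.
Otherwise $1\le\nu\le\sqrt5/2$. Let $j$ be the first index with $x_j<1$. Then
$\partial_j\mathcal H\le-\Gamma(-x_j)-\Lambda'(x_j)\le-1$, and
\[
\frac{\langle v_j,\nabla\Phi\rangle}\varepsilon=\frac{\partial_j\mathcal H}\nu
+x_j\Big(\frac\nu8-\frac{\langle x,\nabla\mathcal H\rangle}{\nu R^2}\Big).
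\]
Since $|\langle x,\nabla\mathcal H\rangle|\le R^2/32$, the coefficient of $x_j$
lies in $(0,\frac14)$. The right side is thus at most
$-2/\sqrt5+\frac14<-\frac12$.
\end{proof}

\begin{lemma}\label{lem:slow}
Draw $V$ and the keys uniformly and independently, with $d_\phi$ sufficiently
large. If $K\le n(T-1)$, the output of any algorithm has $x_T(\bar\phi)<1$ with
probability at least $\frac12$.
\end{lemma}

\begin{proof}
Draw an independent noise vector for each worker, round and value of $J$. Divide
the rounds into phases of length $n$. Consider a \emph{surrogate run}, in which
queries in phase $j$ are answered with $v_{j+1},\dots,v_T$ replaced by zero. Let
$b=\min\{\frac18,\delta/\ell\}$. Call a query of worker $i$ in phase $j$
\emph{good} if
\[
|x_l|<b\ \text{ for all }l>j,\qquad\text{and}\qquad\|\theta/\delta-u_{ij}\|>\tfrac12 .
\]
Near a good query, the only part of $\Phi$ that involves $x_{j+1},\dots,x_T$ is
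$-\varepsilon\ell\,\Gamma(x_j)x_{j+1}$. Lock $j$ equals
$+\varepsilon\ell\,\Gamma(x_j)x_{j+1}$ there, so the two cancel. No other term of
\eqref{eq:hard} or of the oracle depends on these coordinates. Hence the true and
surrogate answers agree. If all surrogate queries are good, the two runs coincide.
It remains to bound the probability of a bad query in the surrogate run.

\emph{Directions.} A query in phase $j$ depends on $V$ only through
$v_1,\dots,v_j$. Given these, each later $v_l$ is uniform on the unit sphere of
their orthogonal complement. Chebyshev's inequality gives
$\Pr(|x_l|\ge b)\le R^2/(b^2(d_\phi-T))$. The same bound holds for the coordinate
$x_T$ of the output. For large $d_\phi$, these at most $(NK+1)T$ events have total
probability at most $\frac14$.

\emph{Keys.} Fix $i$ and $j$, and write $u=u_{ij}$. Before phase $j$, the
surrogate answers do not involve $u$. In phase $j$, the surrogate lock $j$ is
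identically zero. If $x_j\le\frac14$ at a query, then $\alpha_j$ and its gradient
vanish, and the answer does not involve $u$. Otherwise $J=j$, and the answer
involves $u$ only through $u+\zeta$. Condition on all other randomness. Every
query $\theta$ in phase $j$ is then a function of $n$ observations with law
$\mathcal N(u,\frac{16n}dI)$.

Compare this law with the one in which the observations have mean zero. Under the
latter, the likelihood ratio has second moment $e^{d/16}$, and $\theta$ is
independent of $u$. Two keys in one ball of radius $\frac12$ have inner product at
least $\frac12$. By Hoeffding's inequality, a fixed ball of that radius therefore
contains $u$ with probability at most $e^{-d/8}$. The Cauchy--Schwarz inequality
gives
\[
\Pr\big(\|\theta/\delta-u\|\le\tfrac12\big)\le\big(e^{d/16}e^{-d/8}\big)^{1/2}
=e^{-d/32}\le\frac1{4NK}.
\]
A union bound over the $NK$ queries completes the proof.
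\end{proof}

Choose $\delta=(\Delta/(16C_1K))^{1/(pa_p)}$, and note that
$\varepsilon\ell\delta^2=\delta^{pa_p}$. For $K\ge K_0$, with $K_0$ independent
of $N$,
\[
n(T-1)\ge\frac1{2C_1\delta^2}\cdot\frac\Delta{8\varepsilon\ell}=K .
\]
Strong convexity gives
$\|\nabla\Phi(\bar\phi)\|\le\|\nabla_\phi f\|+4\sqrt{\Mhead}\le\sqrt{17\Mfull}$.
By Lemmas~\ref{lem:large} and~\ref{lem:slow}, $\E[\Mfull]\ge\varepsilon^2/136$ on
average over the instance, and hence for some fixed instance. Since
$\varepsilon^2=\delta^{2p}/B^2$, this is the claimed bound. The remaining claims
follow from Lemma~\ref{lem:valid} and from $r=\ell$ when $p=1$. \qed

\section{Proof of Theorem~\ref{thm:floor}}

For $p=1$, use Theorem~\ref{thm:full} with $\chi=1$. Now let $p>1$. Constants in
$O(\cdot)$ may depend on $p,\kappa,\rho,\Delta,G$. For small $\delta$, set
$\varepsilon=\delta^p$, $\ell=\delta^{p/(2p-1)}$ and
$T=\lceil\varepsilon^{-2}\rceil$. The workers hold a common $\phi^t$ and take $T$
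steps of length at most $\varepsilon$. We first show how to estimate gradients
cheaply from a pilot, and then how to maintain the pilots.

\begin{lemma}\label{lem:cheap}
Given $\phi$ and a pilot $x$, let $\omega=1+\|x-\theta_i^*(\phi)\|/\delta$. With
$O(\log(1/\varepsilon))$ queries, worker $i$ can estimate $\nabla\Phi_i(\phi)$ with
bias $O(\varepsilon\omega^q)$ and $L^2$ error at most $M_\delta\omega^q$. Here $q$
depends only on $p$, and $M_\delta$ only on $\delta,p,\kappa,\rho$.
\end{lemma}

\begin{proof}
Run \eqref{eq:newton} and return $[U_k]_\phi$, with three changes. All batch sizes
are one. Step (c) uses $n=\lceil\kappa\ln(1/\varepsilon)\rceil$. The radii are
chosen one at a time, in order of execution, as follows.

Suppose that the inputs of a call to $\FD_j$ have $L^2$ norms whose product is at
most $M$ times a power of $\omega$, where $M$ is determined by the earlier radii.
Since $j<p$, we can choose its radius $r'$ so that
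$c\rho r'^{\,p-j}M\le\varepsilon/n$. By \eqref{eq:fd} and the independence of the
inputs, the call has expected bias $O_\omega(\varepsilon/n)$, and its output has an
$L^2$ bound of the same form. The induction starts from
$\|\hat\Psi_1(x)-\Psi(\theta^*)\|_{L^2}\le\omega$. Steps within $\Inv$ have $j=1$
and do not raise the exponent of $\omega$, so this exponent depends only on $p$.

In step (c) we now have
$\|\E z_n\|\le(1-\mu)^n\|\E z_0\|+O_\omega(\varepsilon)$. Thus \eqref{eq:tele}
gives
\[
\E\,\Inv(z_0)=H^{-1}\E z_0+O_\omega\big(\varepsilon(1+\|\E z_0\|)\big).
\]
Also, $\bar h_l=O_\omega(\delta)$ implies
$[\mathcal P(\bar h_l)]_\theta=O_\omega(\delta)$. By induction, \eqref{eq:means}
holds with $s=\delta$. The argument that follows \eqref{eq:means} gives
$\E U_k=\Psi(\theta^*)+O_\omega(\delta^p)$.
\end{proof}

\begin{lemma}\label{lem:holder}
The map $\theta_i^*$ is differentiable, and its derivative is H\"older continuous
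with exponent $(p-1)/p$ and constant $O(1)$.
\end{lemma}

\begin{proof}
For a unit vector $y$, consider $\frac1{r'}\sum_nc_n\nabla F_i(\phi,\theta+nr'y)$.
It is within $O(r'^{\,p-1})$ of $\partial_\theta\nabla F_i\,[y]$, and it is
$O(1/r')$-Lipschitz in $(\phi,\theta)$. Compare two points at distance $b$, using
$r'=b^{1/p}$. This shows that $\partial_\theta\nabla F_i$ is jointly H\"older with
exponent $(p-1)/p$.

By Schwarz's theorem, $\partial_\phi\nabla_\theta F_i$ exists and is the transpose
of the continuous map $\partial_\theta\nabla_\phi F_i$. The implicit function
theorem gives the derivative of $\theta_i^*$ as
$-(\partial_\theta\nabla_\theta F_i)^{-1}\partial_\phi\nabla_\theta F_i$,
evaluated at $(\phi,\theta_i^*(\phi))$. Both factors are bounded and H\"older, and
$\theta_i^*$ is Lipschitz.
\end{proof}

\begin{lemma}\label{lem:track}
Along any adaptively chosen path of $T$ steps of length at most $\varepsilon$,
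worker $i$ can maintain pilots with
$\E\|x_i^t-\theta_i^*(\phi^t)\|^{2q}=O(\delta^{2q})$ for every $t$, using
$O(\varepsilon^{-a_p})$ queries in total.
\end{lemma}

\begin{proof}
We sum estimated increments between restarts, in the manner of \citet{fang}. Group
the steps into segments of $\lfloor\delta/\varepsilon\rfloor$ steps, and the
segments into epochs of $n=\lceil\ell/\delta\rceil$ segments. All SGD runs start
from $\theta_i^0$. Every optimal head used below is at distance
$D=O(1/\varepsilon)$ from this point.

At the start of an epoch, compute a pilot by step (a) with budget
$\lceil\delta^{-2}\rceil$, enlarging $q$ there if necessary. By
Lemma~\ref{lem:pilot}, its error has $L^{2q}$ norm $O(\delta)$. After a segment
from $\phi$ to $\phi+\xi$, where $\|\xi\|\le\delta$, add $\clip_{2\kappa\delta}(Y)$
to the pilot. Here
\[
Y=\frac{\hat\theta(\phi+n\xi)-\hat\theta(\phi)}n\qquad\text{estimates}\qquad
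y=\frac{\theta_i^*(\phi+n\xi)-\theta_i^*(\phi)}n ,
\]
and $\hat\theta$ is the estimator of Lemma~\ref{lem:est} with budget
$m=\lceil1/(\delta\ell)\rceil$. For small $\delta$, we have
$m^p\ge\varepsilon^{-1}\ell^{-p}\ge D$. We also have $m^{-p/2}\le\delta$, because
$p(3p-1)\ge2(2p-1)$. Given the past, therefore,
\[
\E\|Y-y\|^2=O(\delta^2/n),\qquad\|\E Y-y\|=O(\delta/n).
\]
Since $\|y\|\le\kappa\delta$, clipping does not increase the distance to $y$. It
moves $Y$ by at most $\|Y-y\|^2/(\kappa\delta)$. Both bounds thus survive
clipping. By Lemma~\ref{lem:holder} and $\ell^{(2p-1)/p}=\delta$,
\[
\big\|y-\big(\theta_i^*(\phi+\xi)-\theta_i^*(\phi)\big)\big\|
=O\big(\delta\,\ell^{(p-1)/p}\big)=O(\delta/n).
\]
At the segment ends within an epoch, the pilot error is therefore the sum of the
initial error, a drift of norm $O(\delta)$, and a martingale. The martingale has
increments $O(\delta)$ and total conditional variance $O(\delta^2)$. A Hilbert
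space martingale that starts at zero, with increments at most $b$ and total
conditional variance at most $b^2$, has $L^{2q}$ norm at most $C_qb$
\citep{pinelis}. Within a segment, $\theta_i^*$ moves by at most $\kappa\delta$.
This proves the moment bound.

There are $O(1/(\varepsilon\ell))$ epochs, each with a restart of cost
$O(\delta^{-2})$. There are $O(1/(\varepsilon\delta))$ segments, each of cost
$O(1/(\delta\ell))$. Both totals are
$O(1/(\varepsilon\ell\delta^2))=O(\varepsilon^{-a_p})$.
\end{proof}

We now prove the theorem. Let $g^t$ be the average over workers of the estimates
of Lemma~\ref{lem:cheap}, computed from the pilots of Lemma~\ref{lem:track}. Put
$e^t=g^t-\nabla\Phi(\phi^t)$. The estimates are independent given the past, so
$\E\|e^t\|^2=O(\varepsilon^2+M_\delta^2/N)$. This is $O(\varepsilon^2)$ for
$N\ge N_0:=M_\delta^2/\varepsilon^2$.

Set $\phi^{t+1}=\phi^t-\varepsilon g^t/\|g^t\|$, with no move if $g^t=0$.
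Smoothness gives
\[
\Phi(\phi^{t+1})\le\Phi(\phi^t)-\varepsilon\|g^t\|+\varepsilon\|e^t\|+\kappa\varepsilon^2 .
\]
Hence $\mathcal G=\frac1T\sum_t\|g^t\|$ satisfies
$\mathcal G\le(\Delta+\kappa)\varepsilon+\frac1T\sum_t\|e^t\|$, and
$\E\mathcal G^2=O(\varepsilon^2)$. Choose $\hat t$ uniformly among the
$\lceil T/2\rceil$ indices with the smallest $\|g^t\|$. Each of these has
$\|g^t\|\le2\mathcal G$, so
\[
\E\|\nabla\Phi(\phi^{\hat t})\|^2\le8\,\E\mathcal G^2+\frac4T\sum_t\E\|e^t\|^2
=O(\varepsilon^2).
\]
Finally, fit the heads at $\phi^{\hat t}$ with $T$ SGD steps from $\theta_i^0$. By
Lemma~\ref{lem:pilot}, their mean squared error is $O(\varepsilon^2)$. Thus
$\E[\Mfull]=O(\varepsilon^2)$ after
$O(\varepsilon^{-a_p}+\varepsilon^{-2}\log(1/\varepsilon))$ rounds. Take
$\varepsilon^2$ to be a large constant times $K^{-2/a_p}+(\log K)/K$. \qed

\section{Proofs of Corollaries~\ref{cor:speed} and~\ref{cor:floor}}

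We have $\chi/K\le1/\sqrt{NK}$ when $K\ge N\chi^2$, and
$K^{-p/(p+1)}\le1/\sqrt{NK}$ when $K\ge N^{(p+1)/(p-1)}$. Together with
Theorems~\ref{thm:avg} and~\ref{thm:full}, this proves Corollary~\ref{cor:speed}.

For $p\ge1$, the inequality $a_p>2$ is equivalent to $p^2-3p+1<0$, that is, to
$p<(3+\sqrt5)/2$. In this range Theorems~\ref{thm:lower} and~\ref{thm:floor}
match. For larger $p$, it remains to prove the lower bound $\Omega(1/K)$.

Take $F_i=\frac12(\theta-b_i)^2$ with standard Gaussian gradient noise, where the
$b_i=\pm K^{-1/2}$ have independent uniform signs. Only the $K$ queries of worker
$i$ carry information about $b_i$. Every test of its sign errs with probability at
least $\Pr(\mathcal N(0,1)>1)$. Hence $\E[\Mhead]=\Omega(1/K)$ for every $N$. \qed

\end{document}
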